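# A Lavrentiev Gap in Optimal Reliability: Load Independent Textures with Small Surface Stress

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of the existence theory of Bittner and Gottschalk for shapes with minimal probability of fatigue failure. The component is a smooth, isotropic, linearly thermoelastic body in $\mathbb R^3$ with positive Lamé coefficients. It is clamped along a cavity and loaded by volume forces, heat and pressure. We deform its outer surface by maps that are arbitrarily close to the identity in $C^{0,\alpha}$, $\alpha<1$. For $1<p<2$ we construct one smooth shape whose stress on this surface is arbitrarily small in $L^p$, simultaneously for all loads of a given size. If a closed singular set of zero area is admitted, the same holds in $L^q$ for any given $2\le q<\infty$. Both results are sharp: for suitable loads, no nearby Lipschitz shape has small surface stress in $L^2$. For the low cycle fatigue functional this gives a Lavrentiev gap between Lipschitz and Hölder shapes near the given design, under a large area bound. The gap is proved for non-degenerate loads, such as uniform heating of a spherical shell, and for Weibull shape parameters above an explicit threshold.

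## 1 Introduction

In the local Weibull model for low cycle fatigue (LCF), the failure probability of a component is determined by a surface integral of a nonlinear function of stress and temperature. Gottschalk and Schmitz [9] and, for thermomechanical loads, Bittner and Gottschalk [3] proved that it has a minimizer among uniformly smooth shapes. In [3] these are the images of a baseline design under maps that are bounded in $C^{4,\alpha}$, together with their inverses, by a constant $K$. The shape calculus of [2] also works with smooth shapes. We ask whether the continuity behind these results extends to a weak topology on the shapes, and whether letting $K\to\infty$ exhausts what the model allows.

Both answers are negative. Roughness is expected to raise the stress on a surface, but we show that a suitable texture lowers it as far as one likes. The texture depends neither on the load nor on the heat transfer coefficient. Smooth textures achieve this in $L^p$ for $1<p<2$. Textures that are smooth outside a set of zero area achieve it in any given $L^q$, $2\le q<\infty$. Lipschitz textures cannot achieve it in $L^2$.

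To state the consequence for LCF, let $m$ be the Weibull shape parameter, $c<b<0$ the fatigue exponents and $0<n'<1$ the hardening exponent. Assume $p_0=m/|b|>2$, and consider shapes near the baseline whose outer surface has area at most $\mathcal A$.

- Singular textures reduce the contribution of this surface to $O(\mathcal A^{1-p_0+\delta})$ for any $\delta>0$.
- For a non-degenerate load (Definition 6.1), Lipschitz shapes obey a lower bound of order $\mathcal A^{1-p_0/2}$ if and only if $m\ge(1+n')|c|$.

The building block is the plane elastic field under a cycloid surface, due to Chiu and Gao [5]. As the cycloid develops cusps, its surface stress concentrates at them. In three dimensions this does not suffice, because the strain along the ridges and the shear across them survive. Our main observation is that a further corrugation, in a suitable direction, always contracts a certain function of the response to all loads.

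Repeated perturbation of a surface on ever finer scales goes back to Wolff's snowflakes [15] and the pseudospheres of Lewis and Vogel [13], which concern harmonic functions. Our uniform estimates adapt the large-scale regularity method for bumpy boundaries [11, 16] to the traction problem. The lower bound uses a conservation law of Knowles and Sternberg [12]. Optimal shapes in rough classes are known for volume driven failure [4] and for energy functionals [10]. To our knowledge, neither the textures nor the gap have been obtained before.

Section 2 fixes the model. Section 3 treats the cycloid and proves the contraction, and Section 4 transfers the cycloid solution to curved components. The textures are built in Section 5. Section 6 contains the lower bound and the application to reliability, and Section 7 gives an outlook. Quoted results are stated in the Appendix.

## 2 Admissible Shapes, State Equation and Failure Probabilities

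### 2.1 Admissible Shapes via Hölder Deformations

Let $\hat\Omega\subset\mathbb R^3$ be a bounded $C^\infty$ domain and let $B\Subset B'\Subset\hat\Omega$ be balls. The baseline design is $\Omega=\hat\Omega\setminus\bar B$, with clamped surface $\Gamma_D=\partial B$ and outer surface $\Gamma=\partial\hat\Omega$. Let $\Omega^{ext}$ be a ball containing the closed $1$-neighbourhood of $\hat\Omega$. We write $\nu$ for outward normals, $e(v)$ for the symmetric gradient, and $|\cdot|$ for volume or for area, that is, two-dimensional Hausdorff measure.

**Definition 2.1 (Admissible Shapes).** Let $0<\alpha<1$ and $0<d\le1$. Consider homeomorphisms $\Phi$ of $\mathbb R^3$ that equal the identity on $B'$ and outside $\Omega^{ext}$, with $\|\Phi^{\pm1}-\mathrm{id}\|_{C^{0,\alpha}}\le d$. The class $\mathcal O^{sing}_{\alpha,d}$ consists of the sets $\Omega'=\Phi(\Omega)$ with the following properties.

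(i) The surface $\Gamma'=\Phi(\Gamma)$ has finite area, and $\Omega'$ is a $C^2$ domain near every point of $\Gamma'$ outside a closed set of zero area.

(ii) An inequality $\|v\|_{L^1(\Omega')}\le C\|e(v)\|_{L^2(\Omega')}$ holds on
$$V(\Omega')=\{v\in H^1_{loc}(\Omega')^3:\ e(v)\in L^2(\Omega'),\ v=0\text{ on }\Gamma_D\}.$$

The subclass $\mathcal O^{Lip}_{\alpha,d}$ consists of the Lipschitz domains, with no bound on the Lipschitz constant. The subclass $\mathcal O^\infty_{\alpha,d}$ of *smooth shapes* is obtained from $C^\infty$ diffeomorphisms $\Phi$.

Condition (ii) makes the state equation solvable. For Lipschitz domains it follows from Korn's inequality.

### 2.2 The Thermomechanical State Equation

Let $\mathbb Ce=\lambda(\operatorname{tr}e)I+2\mu e$ with $\lambda,\mu>0$. Poisson's ratio is $\kappa=\lambda/(2\lambda+2\mu)\in(0,\frac12)$.

**Definition 2.2 (Loads).** A load on $\Omega'$ is a pair $(f,\theta)$ of a volume force and a thermal strain. Its displacement $u\in V(\Omega')$ and its stress $\sigma$ are given by the Lax–Milgram solution of
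$$\sigma=\mathbb C(e(u)-\theta I),\qquad\int_{\Omega'}\sigma:e(v)\,dx=\int_{\Omega'}f\cdot v\,dx\quad\forall v\in V(\Omega').\tag{1}$$
We denote by $\mathcal B(\Omega')$ the set of loads for which $\|f\|_{L^\infty}$, $\|\theta\|_{L^\infty}$ and $\|\nabla\theta\|_{L^2(\Omega')}$ are at most $1$.

Near the regular part of $\Gamma'$ the stress lies in $H^1$, and its trace satisfies $\sigma\nu=0$. The von Mises stress therefore satisfies $\frac12|\sigma|^2\le\sigma_v^2\le\frac32|\sigma|^2$ there.

The *data* of the system in [3] are a volume force $f_0\in L^\infty(\Omega^{ext})^3$, a surface force, an ambient temperature $T_e\in C^1(\overline{\Omega^{ext}})$ and a heat transfer coefficient $\eta$. We take the surface force to be a pressure $-P\nu$ with $P\in C^1(\overline{\Omega^{ext}})$. The coefficient $\eta$ is positive and bounded on each shape, and may depend on the shape in any way. With conductivity $k>0$, the temperature $T$ solves the Robin problem, that is, it is the unique minimizer of
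$$k\int_{\Omega'}|\nabla T|^2dx+\int_{\partial\Omega'}\eta\,(T-T_e)^2dA .$$
Truncation and comparison with $T_e$ give
$$\min T_e\le T\le\max T_e,\qquad\|\nabla T\|_{L^2(\Omega')}\le\|\nabla T_e\|_{L^2(\Omega^{ext})}.\tag{2}$$

Adding $PI$ to the physical stress does not change $\sigma_v$. It turns the elasticity system into (1) with
$$f=f_0-\nabla P,\qquad\theta=\rho(T-T_0)-\frac{P}{3\lambda+2\mu},$$
where $\rho$ is the expansion coefficient and $T_0$ the reference temperature. By (2), this load lies in a fixed multiple of $\mathcal B(\Omega')$, whatever $\Omega'$ and $\eta$ are.

### 2.3 The LCF Functional

In [3, Section 2.3], the life $\mathcal N$ is computed from $\sigma_v$ by the Neuber, Ramberg–Osgood and Coffin–Manson–Basquin relations
$$\frac{\sigma_v^2}{4E}=s_a\varepsilon_a,\qquad\varepsilon_a=\frac{s_a}E+\Big(\frac{s_a}{K'}\Big)^{1/n'}=\frac{\sigma_f'}E(2\mathcal N)^b+\varepsilon_f'(2\mathcal N)^c .$$
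The coefficients are positive, and we assume $0<n'<1$ and $c<b<0$. Put $F(\sigma_v)=\mathcal N^{-m}$. The probability of failure within $t$ cycles is $1-\exp(-t^m\mathcal J)$, where
$$\mathcal J(\Omega')=\int_{\partial\Omega'}e^{mQ_a(T-T_0)}F(\sigma_v)\,dA=\mathcal J_D(\Omega')+\mathcal J_N(\Omega').$$
Here $Q_a$ is the activation energy, and the two terms are the integrals over $\Gamma_D$ and $\Gamma'$. By (2), the exponential factor is bounded above and below. Comparing the dominant terms in the three relations gives
$$F(s)\asymp s^{p_0}\ \ (s\le1),\qquad F(s)\asymp s^{p_\infty}\ \ (s\ge1),\qquad p_0=\frac m{|b|},\quad p_\infty=\frac{2m}{(1+n')|c|}.\tag{3}$$

## 3 Stress on a Cycloid Surface

On a traction free surface we work with the *surface strain* $\varepsilon$, the restriction of $(1+\kappa)\sigma-\kappa(\operatorname{tr}\sigma)I$ to the tangent plane. It determines $\sigma$, and $|\varepsilon|\asymp|\sigma|$.

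### 3.1 The Cell Problem

Let $0<a<1$. The curve $(x_1,x_3)=(t+a\sin t,\,1+a\cos t)$ is the graph of a smooth $2\pi$-periodic function $H$ with $0<H<2$. Put
$$Z=\{x\in\mathbb R^3:x_3<H(x_1)\},\qquad g(t)=|1+ae^{-it}|,\qquad\omega(t)=\frac{1-a^2}{g(t)^2}.$$
The arc length element is $g\,dt$. On $\partial Z$ we use the frame formed by the unit tangent of the curve and $e_2$. The plane strain part of the next lemma is the solution of [5].

**Lemma 3.1.** *Let $S$ be a symmetric matrix with $Se_3=0$ and surface strain $\varepsilon$. There is a smooth elastic stress field $\Sigma^S$ on $\bar Z$, without volume force or traction, that tends to $S$ exponentially as $x_3\to-\infty$. Its surface strain at the parameter $t$ is $\varepsilon'=\mathcal T_t\varepsilon$, where $\mathcal T_t$ is the invertible map*
$$\varepsilon'_{11}=\omega\,(\varepsilon_{11}+\kappa\varepsilon_{22})-\kappa\varepsilon_{22},\qquad\varepsilon'_{22}=\varepsilon_{22},\qquad\varepsilon'_{12}=\varepsilon_{12}/g.\tag{4}$$

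*Proof.* Write $z=x_1+i(x_3-1)$ and $\zeta=ae^{-iw}$. The map $z=w+i\zeta$ has derivative $1+\zeta$, whose real part is positive for $\operatorname{Im}w\le0$. It therefore maps the lower half plane conformally onto the cross section of $Z$. Define holomorphic functions of $z$ by
$$\varphi=\frac{w-i\zeta}4,\qquad\psi=-\frac{w+ia^2}{2(1+\zeta)},\qquad\text{so that}\quad4\varphi'=\frac{1-\zeta}{1+\zeta}.$$
By the Kolosov–Muskhelishvili formulae [14], the equations
$$\sigma_{11}+\sigma_{33}=4\operatorname{Re}\varphi',\qquad\sigma_{33}-\sigma_{11}+2i\sigma_{13}=2(\bar z\varphi''+\psi'),\qquad\sigma_{22}=\kappa(\sigma_{11}+\sigma_{33})$$
define a plane strain solution $\Sigma^{(1)}$, which is traction free if $\bar\varphi+\bar z\varphi'+\psi=0$ on the boundary. For real $w$ this identity follows from $\zeta\bar\zeta=a^2$. The field is periodic in $x_1$ and tends exponentially to $e_1\otimes e_1+\kappa\,e_2\otimes e_2$. Its boundary stress along the curve is $4\operatorname{Re}\varphi'=\omega$.

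The displacement $\mu^{-1}(\operatorname{Re}w)e_2$ gives a second traction free solution $\Sigma^{(2)}$. Its shear stress tends to $1$ at depth and equals $1/g$ on the boundary. Now set
$$\Sigma^S=S_{11}\Sigma^{(1)}+S_{12}\Sigma^{(2)}+(S_{22}-\kappa S_{11})\,e_2\otimes e_2 .$$
Formula (4) follows from $(1-\kappa^2)S_{11}=\varepsilon_{11}+\kappa\varepsilon_{22}$ and $S_{22}-\kappa S_{11}=\varepsilon_{22}$. ∎

### 3.2 A Contraction for All Loads

To treat all loads together, we follow a linear map $M$ from $\mathbb R^3$ to the symmetric tensors on a Euclidean plane. In an orthonormal frame, its entries $M_{ij}$ are linear forms on $\mathbb R^3$. We write $|M|$ for the operator norm and $\langle\cdot\rangle$ for the mean over $t\in[0,2\pi]$.

**Lemma 3.2 (Contraction).** *Let $1<p<2$. There are $a,\gamma\in(0,1)$ and a continuous, frame independent function $\Lambda(M)\asymp|M|^p$ such that every $M\neq0$ has an orthonormal frame in which*
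$$\langle g\,\Lambda(\mathcal T_tM)\rangle<\gamma\,\Lambda(M).\tag{5}$$

*Proof.* We have $g^2=(1-a)^2+4a\cos^2(t/2)$, and hence $\omega\le2/g$. As $a\to1$, $\omega\to0$ almost everywhere. The two integrands below are bounded by $Cg^{1-p}\le C|\cos(t/2)|^{1-p}$, which is integrable because $p<2$. Thus
$$\big\langle g\,(\tfrac34+\omega)^p\big\rangle\to\tfrac4\pi(\tfrac34)^p<\tfrac3\pi<1,\qquad\big\langle(\tfrac34+\omega)^{p-1}\big\rangle\to(\tfrac34)^{p-1}<1 .$$
Fix $a$ so that both means are at most some $\gamma_0<1$, and fix $\gamma\in(\gamma_0,1)$. In a given frame put
$$X=|M_{11}|+|M_{22}|,\qquad Y=|M_{12}|,\qquad\mathcal L=X^p+K_0X^{p-1}Y+18\,Y^p,$$
with $K_0>0$ chosen below. Let $\Lambda(M)$ be the minimum of $\mathcal L$ over all frames. It is continuous and comparable to $|M|^p$.

We claim that a minimizing frame satisfies $X\ge\tau_0Y$, where $\tau_0=(2/3)^{1/(2-p)}$. Otherwise, rotate it by $45^\circ$. The new entries are $\frac12(M_{11}+M_{22})\pm M_{12}$ and $\frac12(M_{22}-M_{11})$, so $\tilde X\le3Y$ and $\tilde Y\le X/2\le Y/2$. This gives the contradiction
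$$\tilde{\mathcal L}<9Y^p+\tfrac32K_0Y^{p-1}X+9Y^p\le K_0X^{p-1}Y+18Y^p\le\mathcal L .$$

Take a minimizing frame and order it so that $|M_{22}|\le|M_{11}|$. Since $\kappa<\frac12$, formula (4) shows that $\mathcal T_tM$ has
$$X'\le\omega X+(1+\kappa)|M_{22}|\le(\tfrac34+\omega)X,\qquad Y'=Y/g .$$
Using $Y^p\le\tau_0^{1-p}X^{p-1}Y$, we obtain
$$\langle g\,\Lambda(\mathcal T_tM)\rangle\le\gamma_0X^p+\big(\gamma_0K_0+18\,\tau_0^{1-p}\langle g^{1-p}\rangle\big)X^{p-1}Y .$$
Choose $K_0$ so large that the bracket is at most $\gamma K_0$. As $X>0$, (5) follows. ∎

From now on $p$, $a$, $\gamma$ and $\Lambda$ are as in this lemma.

## 4 Uniform Estimates on Corrugated Domains

### 4.1 Decay of the Excess

Let $D$ be an open set, let $x\in\partial D$, and suppose that $D$ agrees in $B_R(x)$ with the subgraph of an $L$-Lipschitz function. Let $\sigma=\mathbb C(e(u)-\theta I)$ solve (1) in $D$ for test functions supported in $B_R(x)$. Put $D_r=D\cap B_r(x)$, and let $\|\cdot\|_{s,r}$ be the $L^s$ norm for the normalized measure on $D_r$. Let $S(r)$ be the mean of $\sigma$ over $D_r$, and define
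$$\mathrm{av}(r)=\|\sigma\|_{2,r},\qquad\mathrm{ex}(r)=\|\sigma-S(r)\|_{2,r},\qquad\mathrm{osc}(r)=r\|f\|_{L^\infty}+\min_{\theta_0\in\mathbb R}\|\theta-\theta_0\|_{6,r}.$$
Let $\beta(r)>0$ be such that $\partial D\cap B_r(x)$ lies within distance $r\beta(r)$ of a plane through $x$.

**Lemma 4.1.** *There are $\vartheta,\varsigma\in(0,1)$ and $C$, depending only on $L,\lambda,\mu$, such that for $r\le R$*
$$\mathrm{ex}(\vartheta r)\le\tfrac12\mathrm{ex}(r)+C\big(\beta(r)^\varsigma\mathrm{av}(r)+\mathrm{osc}(r)\big).\tag{6}$$
*With $r_j=\vartheta^jR$, it follows that*
$$\sup_{r\le R}\mathrm{av}(r)\le C\exp\Big(C\sum_j\beta(r_j)^\varsigma\Big)\Big(\mathrm{av}(R)+\sum_j\mathrm{osc}(r_j)\Big).\tag{7}$$

*Proof.* Rescale to $r=1$. Subtracting a constant from $\theta$ and the corresponding dilation from $u$ leaves $\sigma$ unchanged, so we may assume $\|\theta\|_{6,1}\le\mathrm{osc}(1)$. Let $\vartheta\le\frac1{16}$. Since $\mathrm{ex}(\vartheta)\le C_\vartheta\,\mathrm{av}(1)$, we may also assume that $\beta=\beta(1)$ is less than $\vartheta$ and small in terms of $L$.

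Both $D$ and its complement contain balls in $B_1(x)$ whose radius depends only on $L$. Hence one side of the slab around the approximating plane lies in $D$, and the other lies outside $D$. Let $n$ be the unit normal pointing to the outer side, and put $x_*=x-\beta n$. The half ball
$$B^-=\{z\in B_{1/4}(x_*):(z-x_*)\cdot n<0\}$$
lies in $D$. The layer $D^+=(D\cap B_{1/4}(x_*))\setminus B^-$ has volume at most $C\beta$. Take $s$ from Lemma A.3 and put $\varsigma=\frac12-\frac1s$. That lemma and Hölder's inequality give
$$\|\sigma\|_{L^2(D^+)}\le C\Delta,\qquad\Delta:=\beta^\varsigma\mathrm{av}(1)+\mathrm{osc}(1).$$

Let $u^\flat$ solve the homogeneous Lamé system in $B^-$, with zero traction on the flat side and $u^\flat=u$ on the curved side. Extend $v=u-u^\flat$ by even reflection to an element of $H^1_0(B_{1/4}(x_*))$. Testing both equations with $v$ yields
$$\int_{B^-}\mathbb Ce(v):e(v)=\int_Df\cdot v-\int_{D^+}\sigma:e(v)+\int_{B^-}\theta\,\mathbb CI:e(v).$$
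By Korn's inequality, $\sigma^\flat=\mathbb Ce(u^\flat)$ satisfies $\|\sigma-\sigma^\flat\|_{L^2(B^-)}\le C\Delta$.

For every constant symmetric matrix $S$ we have
$$\sup_{B^-\cap B_{1/8}(x_*)}|\nabla\sigma^\flat|\le C\|\sigma^\flat-S\|_{L^2(B^-)}.$$
If $Sn=0$, this is Lemma A.2 applied to the traction free solution $\sigma^\flat-S$. The general case reduces to this one, because testing with a fixed cut-off function gives $|Sn|\le C\|\sigma^\flat-S\|_{L^2(B^-)}$. Lemma A.2 also gives $|\sigma^\flat(x_*)|\le C(\mathrm{av}(1)+\Delta)$.

Take $S=S(1)$, and compare $\sigma$ with the constant $\sigma^\flat(x_*)$ on $D_\vartheta\cap B^-$ and on $D_\vartheta\cap D^+$. This gives $\mathrm{ex}(\vartheta)\le C\vartheta\,\mathrm{ex}(1)+C_\vartheta\Delta$, which is (6) for small $\vartheta$.

Finally, $|S(r_{j+1})-S(r_j)|\le C_1\mathrm{ex}(r_j)$ for some $C_1\ge1$. By (6), the numbers $z_j=|S(r_j)|+2C_1\mathrm{ex}(r_j)\ge\mathrm{av}(r_j)$ satisfy
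$$z_{j+1}\le(1+C\beta(r_j)^\varsigma)z_j+C\,\mathrm{osc}(r_j).$$
Iteration gives (7). ∎

### 4.2 Corrugation of a Smooth Shape

In this subsection and in Section 5.1, $\Omega$ denotes an arbitrary smooth shape with outer surface $\Gamma$. A *pattern* consists of:

- finitely many disjoint closed geodesic discs $Q_i\subset\Gamma$, with union $Q$;
- smooth functions $\phi_i$, defined near $Q_i$, with $|\nabla_\Gamma\phi_i|=1$;
- smooth cut-offs $0\le\chi_i\le1$, equal to $1$ near $Q_i$, with disjoint supports in the domains of the $\phi_i$.

For a small wavelength $\ell$ define
$$h_\ell=\ell\sum_i\chi_iH(\phi_i/\ell),\qquad\Psi_\ell\big(y+s\nu(y)\big)=y+\big(s+\xi(s)h_\ell(y)\big)\nu(y),\quad y\in\Gamma.$$
Here $\xi$ is a fixed cut-off with $0\le\xi\le1$ and $\xi(0)=1$, which confines the deformation to a prescribed tubular neighbourhood of $\Gamma$. For small $\ell$, the map $\Psi_\ell$ is a smooth diffeomorphism with $|\Psi_\ell^{\pm1}-\mathrm{id}|\le2\ell$. The Lipschitz constants of $\Psi_\ell^{\pm1}$ are bounded as $\ell\to0$. Put $\Omega_\ell=\Psi_\ell(\Omega)\supset\Omega$ and $\Gamma_\ell=\Psi_\ell(\Gamma)$.

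Once $\ell$ is small in terms of the pattern, $|D^jh_\ell|\le C\ell^{1-j}$ for $j\le2$, and the area Jacobian of $\Psi_\ell$ on $\Gamma$ is at most $C$. These constants depend only on $a$. Hence Lemma 4.1 applies at all points of $\Gamma_\ell$, with $L$ and $R\le1$ independent of $\ell$ and of the pattern, and with
$$\beta(r)=C\min\{r/\ell,\ r+\ell/r\}.\tag{8}$$
The sum $\sum_j\beta(r_j)^\varsigma$ is bounded uniformly in $\ell$. The shape $\Omega$ itself is covered by taking $h_\ell=0$ and $\ell=1$.

For a load in $\mathcal B(\Omega_\ell)$, let $\sigma_\ell$ and $\varepsilon_\ell$ be its stress and surface strain. Its restriction to $\Omega$ lies in $\mathcal B(\Omega)$, and we denote the corresponding fields by $\sigma$ and $\varepsilon$.

**Lemma 4.2 (Uniform Bounds).** *For all small $\ell$, all loads in $\mathcal B(\Omega_\ell)$ and $2\le q<\infty$,*
$$\|\sigma_\ell-1_\Omega\sigma\|_{L^2(\Omega_\ell)}\le C\ell^{1/3},\qquad\|\sigma_\ell\|_{L^q(\Gamma_\ell)}+\|\sigma\|_{L^q(\Gamma)}\le C_q .$$
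*These constants, and the Korn constant of $V(\Omega_\ell)$, are bounded independently of $\ell$ and of the pattern.*

*Proof.* The domains are uniformly Lipschitz and share $\Gamma_D$, so Lemma A.1 bounds the Korn constants. By Lemma A.2, the displacement in $\Omega$ has an extension $\tilde u$ that is bounded in $H^2(\mathbb R^3)$. Then $\tilde\sigma=\mathbb C(e(\tilde u)-\theta I)$ is bounded in $L^6(\Omega_\ell)$, and
$$\int_{\Omega_\ell}(\sigma_\ell-\tilde\sigma):e(v)=\int_{\Omega_\ell\setminus\Omega}\big(f\cdot v-\tilde\sigma:e(v)\big),\qquad v\in V(\Omega_\ell).$$
Taking $v=u_\ell-\tilde u$ and using $|\Omega_\ell\setminus\Omega|\le C\ell$ gives the first estimate.

At $x\in\Gamma_\ell$, the Sobolev–Poincaré inequality gives
$$\mathrm{osc}(r)^2\le Cr^2+\frac Cr\int_{\Omega_\ell\cap B_{Cr}(x)}|\nabla\theta|^2 .$$
We integrate over $x$ and use that $\Gamma_\ell$ has area at most $Cr^2$ in any ball of radius $Cr$. This yields
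$$\int_{\Gamma_\ell}\mathrm{osc}(r)^2\,dA\le Cr.\tag{9}$$
Since $\mathrm{osc}(r)\le2$, it follows that $\|\mathrm{osc}(r)\|_{L^q(\Gamma_\ell)}\le Cr^{1/q}$. At almost every $x$, the trace of $\sigma_\ell\in H^1$ is the limit of its means. Thus (7) gives $|\sigma_\ell(x)|\le C(1+\sum_j\mathrm{osc}(r_j))$, which is bounded in $L^q(\Gamma_\ell)$. The same argument applies to $\sigma$. ∎

For $y\in Q_i$, take an orthonormal tangent frame with $e_1=\nabla_\Gamma\phi_i$. Orthonormalizing its image under $D\Psi_\ell$ gives a frame at $\Psi_\ell(y)$. Let $\mathcal T^\ell(y)$ be the map (4) in these frames, at the parameter $t$ with $t+a\sin t=\phi_i(y)/\ell$.

**Lemma 4.3 (Surface Strain after Corrugation).** *For a fixed pattern and $q<\infty$, $\|\varepsilon_\ell\circ\Psi_\ell-\mathcal T^\ell\varepsilon\|_{L^q(Q)}\to0$ as $\ell\to0$, uniformly over $\mathcal B(\Omega_\ell)$.*

*Proof.* Fix $N\ge1$. Call $y\in Q$ *good* if the following holds both at $y$ in $\Omega$ and at $x=\Psi_\ell(y)$ in $\Omega_\ell$: the trace of the stress is traction free and is the limit of its means, and $\mathrm{osc}(r_j)\le Nr_j^{1/4}$ for all $j$. By (9) and Chebyshev's inequality, the remaining points have area at most $C/N^2$. In view of the $L^{2q}$ bounds of Lemma 4.2, it suffices to prove uniform convergence at good points for each $N$.

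At a good point, (7) gives $\mathrm{av}(r)\le C_N$. Decrease $\varsigma$ so that $\varsigma\le\frac14$ and $\vartheta^{-\varsigma}\le\frac32$. The function (8) is bounded and satisfies $r\le\beta(r)\le\vartheta^{-1}\beta(\vartheta r)$. Induction in (6) therefore yields $\mathrm{ex}(r)\le C_N\beta(r)^\varsigma$. Summing over the scales below $\ell$ gives
$$|\sigma_\ell(x)-S(r)|\le C_N(r/\ell)^\varsigma,\qquad r\le\ell.\tag{10}$$
Let $\varrho\ge1$. Summing over the scales between $\varrho\ell$ and a fixed $r'\le R$ gives
$$\|\sigma_\ell-S(r')\|_{2,\varrho\ell}\le C_N(\varrho^{-\varsigma}+r'^{\,\varsigma}).$$
Moreover $|S(r')-\sigma(y)|\le C_Nr'^{\,\varsigma}+o(1)$ as $\ell\to0$, by Lemma 4.2 and by (10) for $\Omega$. Since $r'$ is arbitrary,
$$\|\sigma_\ell-\sigma(y)\|_{2,\varrho\ell}\le C_N\varrho^{-\varsigma}+o(1)\tag{11}$$
for each fixed $\varrho$, uniformly over loads and good points.

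Now take any sequence of wavelengths $\ell\to0$, loads and good points. Along a subsequence, the points converge, the phases $\phi_i(y)/\ell$ converge modulo $2\pi$, and $\sigma(y)$ converges to a matrix $S$. In the limiting frame, $Se_3=0$. The domains $(\Omega_\ell-x)/\ell$ converge locally in $C^1$ to $Z$, translated so that the boundary point with the limiting phase is the origin.

The rescaled stresses are bounded in $L^2$ on bounded sets, so a further subsequence has a weak limit $\Sigma$. The rescaled volume force and the oscillation of $\theta$ tend to zero. By Korn's inequality, we may also pass to the limit in the displacements, after subtracting rigid motions and dilations. Hence $\Sigma$ is an elastic stress in $Z$ without volume force or traction.

By (11) and Lemma 3.1, $\|\Sigma-\Sigma^S\|_{2,\varrho}\to0$ as $\varrho\to\infty$. Apply (7) to $\Sigma-\Sigma^S$ in $Z$, where $\beta(r)=C\min\{r,1/r\}$ and $\mathrm{osc}=0$, and let $R\to\infty$. This shows that $\Sigma=\Sigma^S$.

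Finally, take $r=\varrho\ell$ in (10), and let first $\ell\to0$ and then $\varrho\to0$. We find that $\sigma_\ell(x)$ converges to the boundary value of $\Sigma^S$. By (4), this is the assertion. ∎

## 5 Shapes with Small Surface Stress

### 5.1 One Step of the Construction

Fix $2\le q<\infty$. The field $M$ below records how the earlier corrugations have transformed the surface strain.

**Definition 5.1 (Gauge).** Let $U\subset\Gamma$ be compact. A gauge on $U$ is a continuous field of isomorphisms $M(y):\mathbb R^3\to\mathrm{Sym}(T_y\Gamma)$ with $M$ and $M^{-1}$ bounded. It is defined on a set $U^\circ\subset U$ that is open in $\Gamma$ and satisfies $|U\setminus U^\circ|=0$. We put
$$I(\Omega,U,M)=\sup_{\mathcal B(\Omega)}\int_U\Lambda(M)\big(1+|M^{-1}\varepsilon|^q\big)\,dA .$$

This number is finite by Lemma 4.2. Gauges that consist of isometries exist, as one sees by cutting the surface along finitely many curves.

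**Proposition 5.2.** *Let $M$ be a gauge on $U$ and let $\tau>0$. There is a pattern supported in $U^\circ$ such that, for all small $\ell$, the set $\Psi_\ell(U)$ carries a gauge $M_\ell$ with*
$$I(\Omega_\ell,\Psi_\ell(U),M_\ell)\le\gamma\,I(\Omega,U,M)+\tau.\tag{12}$$
*Moreover, $\|\sigma_\ell-\sigma\|_{L^\infty(\Gamma\setminus U)}\to0$ uniformly over $\mathcal B(\Omega_\ell)$.*

*Proof.* At $y\in U^\circ$, choose the frame given by Lemma 3.2 for $M(y)$. Let $\phi$ be the signed geodesic distance from a curve through $y$, with $\nabla_\Gamma\phi(y)=e_1$. By continuity, (5) holds in the frames of $\phi$ on all small discs around $y$. Vitali's covering theorem gives a pattern of such discs for which $|U\setminus Q|$ is as small as we wish.

On the images of the open discs, define $M_\ell\circ\Psi_\ell=\mathcal T^\ell M$. On $\Psi_\ell(U^\circ\setminus Q)$, let $M_\ell$ consist of isometries. By the $L^{2q}$ bound of Lemma 4.2, this second set contributes at most $C|U\setminus Q|^{1/2}$ to the left side of (12). The constant does not depend on the pattern, so we can make this contribution less than $\tau/2$.

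By Lemma 4.3, the contribution of $\Psi_\ell(Q)$ is
$$\int_Qw_\ell\,\big(1+|M^{-1}\varepsilon|^q\big)\,dA+o(1),\qquad w_\ell=\Lambda(\mathcal T^\ell M)\,\mathrm{Jac}\,\Psi_\ell ,$$
uniformly over the loads. On $Q_i$ the Jacobian is $\sqrt{1+H'(\phi_i/\ell)^2}+o(1)$, and $\sqrt{1+H'^2}\,dx_1=g\,dt$. By periodic averaging, $w_\ell$ converges weakly-$*$ in $L^\infty(Q)$ to $\langle g\Lambda(\mathcal T_tM)\rangle\le\gamma\Lambda(M)$.

The strains $\varepsilon$ are bounded in $H^{1/2}(\Gamma)\cap L^{2q}(\Gamma)$. Hence the functions $|M^{-1}\varepsilon|^q$ form a precompact subset of $L^1(Q)$, and the weak-$*$ convergence is uniform on this subset. This proves (12).

In a fixed neighbourhood of $\Gamma\setminus U$ the two domains agree, and $\sigma_\ell-\sigma$ solves the homogeneous traction problem. The last assertion thus follows from Lemmas 4.2 and A.2. ∎

### 5.2 Iteration

We return to the baseline design $\Omega$.

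**Theorem 5.3 (Load Independent Textures).** *Let $1<p<2$, $0<\alpha<1$ and $0<d\le1$.*

*(i) For every $\delta>0$ there is $\Omega'\in\mathcal O^\infty_{\alpha,d}$ such that*
$$\int_{\Gamma'}|\sigma|^p\,dA\le\delta\qquad\text{for all loads in }\mathcal B(\Omega').$$

*(ii) For $2\le q<\infty$ there is $C=C(\Omega,\lambda,\mu,p,q)$ with the following property. For every $\mathcal A\ge C$ there is $\Omega'\in\mathcal O^{sing}_{\alpha,d}$ with $|\Gamma'|\le\mathcal A$ and*
$$\int_{\Gamma'}|\sigma|^s\,dA\le C\mathcal A^{1-s/p}\qquad\text{for }0<s\le q\text{ and all loads in }\mathcal B(\Omega').$$

*Proof.* Start with $\Omega_0=\Omega$, $U_0=\Gamma$, $\Phi_0=\mathrm{id}$ and an isometric gauge $M_0$. At step $n$, apply Proposition 5.2 with $\tau=2^{-n}$ and a wavelength $\ell_n$. This gives a map $\Psi$, a shape $\Omega_{n+1}=\Psi(\Omega_n)$ and a gauge $M_{n+1}$ on $\Psi(U_n)$. Put $\Phi_{n+1}=\Psi\circ\Phi_n$. The set $U_{n+1}\subset\Psi(U_n)$ is specified below. In any case, the numbers $I_n=I(\Omega_n,U_n,M_n)$ satisfy
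$$I_{n+1}\le\gamma I_n+2^{-n},\qquad\sum_nI_n\le C,\qquad\int_{U_n}|\sigma_n|^p\,dA\le CI_n.\tag{13}$$
The last inequality follows from $|\varepsilon|^p\le|M|^p(1+|M^{-1}\varepsilon|^q)$.

The differences $\Phi_{n+1}^{\pm1}-\Phi_n^{\pm1}$ have supremum at most $C_n\ell_n$ and Lipschitz constant at most $C_n$, with $C_n$ independent of $\ell_n$. Their $C^{0,\alpha}$ norms are therefore $O(\ell_n^{1-\alpha})$. We take $\ell_n$ so small that these norms are at most $2^{-n-1}d$.

(i) Take $U_{n+1}=\Gamma_{n+1}$ at every step. By (13), $\Omega_n$ has the required property for large $n$.

(ii) *The stopping rule.* Let $0<\delta<1$. Choose $\delta_n\in[\delta,2\delta]$ such that $\{|M_{n+1}|=\delta_n\}$ has zero area, and put
$$G_{n+1}=\{|M_{n+1}|<\delta_n\},\qquad U_{n+1}=\Psi(U_n)\setminus G_{n+1}.$$
The open set $G_{n+1}$ is never moved again, and $M_{n+1}$ restricts to a gauge on the compact set $U_{n+1}$. Since $\Lambda(M)\asymp|M|^p$, the definition of $I_n$ and (12) give
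$$|U_n|\le C\delta^{-p}I_n,\qquad\int_{G_{n+1}}|\sigma_{n+1}|^q\,dA\le C\delta^{q-p}(I_n+2^{-n}).\tag{14}$$
By the last assertion of Proposition 5.2, we may arrange that step $n$ changes the integral of $|\sigma|^q$ over $\Gamma_n\setminus U_n$ by at most $2^{-n}\delta^{q-p}$. Step $n$ adds area at most $C|U_n|$, with $C$ depending only on $a$. Summation gives, for all $n$ and all loads in $\mathcal B(\Omega_n)$,
$$|\Gamma_n|\le C_2\delta^{-p},\qquad\int_{\Gamma_n\setminus U_n}|\sigma_n|^q\,dA\le C\delta^{q-p}.\tag{15}$$

We impose three further smallness conditions on the wavelengths. The first two are possible by Lemma 4.2.

- (a) $\|\sigma_{n+1}-1_{\Omega_n}\sigma_n\|_{L^2(\Omega_{n+1})}\le2^{-n}$ for all loads in $\mathcal B(\Omega_{n+1})$.
- (b) $\|v\|_{L^1(\Omega_{n+1}\setminus\Omega_n)}\le2^{-n}\|e(v)\|_{L^2(\Omega_{n+1})}$ for all $v\in V(\Omega_{n+1})$.
- (c) Cover $U_n$ by finitely many open balls whose squared radii sum to at most $C|U_n|+2^{-n}$. The wavelengths $\ell_n,\ell_{n+1},\dots$ are so small that these balls also cover the closed $2\sum_{j\ge n}\ell_j$-neighbourhood of $U_n$.

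*The limit shape.* The maps $\Phi_n^{\pm1}$ converge in $C^{0,\alpha}$ to mutually inverse maps $\Phi^{\pm1}$. The closed sets $\mathbb R^3\setminus\Omega_n=\Phi_n(\mathbb R^3\setminus\Omega)$ decrease, so $\Phi$ maps $\mathbb R^3\setminus\Omega$ onto their intersection. Hence $\Omega'=\Phi(\Omega)=\bigcup_n\Omega_n$.

The compact sets $\Phi_n^{-1}(U_n)$ decrease as well. Let $U_\infty$ be the image of their intersection under $\Phi$. By (c) and $|U_n|\to0$, it has zero area. Every neighbourhood of $U_\infty$ contains $U_n$ for large $n$. It also contains $\Omega'\setminus\Omega_n$ for large $n$, because $\Omega_{j+1}\setminus\Omega_j$ lies within distance $2\ell_j$ of $U_j$.

Thus, near any compact set $\Gamma_*\subset\Gamma'\setminus U_\infty$, the shape $\Omega'$ agrees with $\Omega_n$ for all large $n$, and $\Gamma_*\subset\Gamma_n\setminus U_n$. In particular $|\Gamma'|\le C_2\delta^{-p}$. Summing (b) gives condition (ii) of Definition 2.1. So $\Omega'\in\mathcal O^{sing}_{\alpha,d}$.

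*The limit stress.* Take a load in $\mathcal B(\Omega')$ and restrict it to each $\Omega_n$. By (a), $1_{\Omega_n}\sigma_n$ converges in $L^2(\Omega')$, and the displacements converge in each $H^1(\Omega_j)$. Every $v\in V(\Omega')$ restricts to a test function on $\Omega_n$, so the limit is the solution $\sigma$ of (1).

Near $\Gamma_*$, the difference $\sigma_n-\sigma$ solves the homogeneous traction problem. By Lemma A.2 it tends to zero uniformly on $\Gamma_*$. As $\Gamma_*$ is arbitrary, (15) gives $\int_{\Gamma'}|\sigma|^q\,dA\le C\delta^{q-p}$. Now choose $\delta$ with $C_2\delta^{-p}=\mathcal A$. This proves the case $s=q$, and Hölder's inequality gives the others. ∎

## 6 The Lavrentiev Gap

### 6.1 A Lower Bound for Lipschitz Shapes

Let $W=\frac12\sigma:\mathbb C^{-1}\sigma$ be the elastic energy density.

**Definition 6.1 (Non-Degenerate Loads).** A load is non-degenerate if $\theta$ is constant, $f\in C_c^\infty(\Omega)^3$, and its stress on the baseline design satisfies
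$$\mathcal R:=\int_\Gamma W\,x\cdot\nu\,dA\ne0 .$$
Data are non-degenerate if $T_e$ and $P$ are constant and the resulting load is non-degenerate. By (2), this load is then the same for all shapes.

If $x\cdot\nu>0$ on $\Gamma$, the condition $\mathcal R\neq0$ only says that $\Gamma$ is not free of stress.

**Theorem 6.2 (Sharpness).** *Every baseline design has non-degenerate loads. For each of them there are $c_0,d_0>0$ such that*
$$\int_{\Gamma'}|\sigma|^2\,dA\ge c_0\qquad\text{for all }\Omega'\in\mathcal O^{Lip}_{\alpha,d_0}.$$
*In particular, Theorem 5.3 (i) is false for $p=2$, and Theorem 5.3 (ii) is false for Lipschitz shapes.*

*Proof.* Near a point of $\Gamma$ farthest from the origin we have $x\cdot\nu>0$. Choose a smooth $u$, supported near this point, with non-zero tangential strain. Prescribe its normal derivative so that the traction vanishes on $\Gamma$. The load $\theta=0$, $f=-\operatorname{div}\mathbb Ce(u)$ has $\mathcal R>0$. By Lemma A.2, $\mathcal R$ depends continuously on $f\in L^2(\Omega)$. Cutting off $f$ near $\Gamma$ therefore gives a non-degenerate load.

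Now fix any non-degenerate load, and let $\Omega_i\in\mathcal O^{sing}_{\alpha,d_i}$ with $d_i\to0$. Every compact subset of $\Omega\cup\Gamma_D$ lies in $\Omega_i\cup\Gamma_D$ for large $i$, and $|\Omega_i\setminus\Omega|\to0$. Test (1) with $u_i$, and use Korn's inequality on a fixed subdomain that borders on $\Gamma_D$ and contains $\operatorname{supp}f$. This bounds $\|e(u_i)\|_{L^2(\Omega_i)}$. Every local weak limit lies in $V(\Omega)$ and solves (1) for smooth test functions, so it equals the baseline displacement $u$. By Lemma A.2,
$$u_i\to u\quad\text{in }C^1_{loc}(\Omega\cup\Gamma_D).\tag{16}$$

For any of these solutions put $w=u-\theta x$, so that $\sigma=\mathbb Ce(w)$. Consider the vector field [12]
$$\mathcal P=Wx-\sigma\big((x\cdot\nabla)w+\tfrac12w\big).$$
Where $f=0$ we have
$$\operatorname{div}\mathcal P=(3W+x\cdot\nabla W)-(2W+x\cdot\nabla W)-W=0 .$$
On a traction free surface, $\mathcal P\cdot\nu=W\,x\cdot\nu$. Let $\chi$ be smooth, equal to $1$ near $\mathbb R^3\setminus\hat\Omega$ and equal to $0$ near $\bar B\cup\operatorname{supp}f$. If $\Omega_i$ is Lipschitz and $i$ is large, the divergence theorem gives
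$$\int_{\Gamma_i}W_i\,x\cdot\nu\,dA=\int_\Omega\mathcal P_i\cdot\nabla\chi\,dx.\tag{17}$$

To justify this, apply Lemma A.4 in finitely many graph cylinders that cover $\Gamma_i$. By Fubini's theorem, they can be chosen so that the traction on their interior faces is in $L^2$. The nontangential maximal function of $\mathcal P_i$ is then integrable on $\Gamma_i$, and (17) follows by exhausting $\Omega_i$ from inside.

By (16), and by (17) for $\Omega$, the right side of (17) tends to $\mathcal R\neq0$. The left side is bounded in modulus by $C\int_{\Gamma_i}|\sigma_i|^2dA$. Since the sequence was arbitrary, the lower bound follows. For the last assertion, scale the load into $\mathcal B(\Omega')$, and take $s=2$ and $\mathcal A\to\infty$ in Theorem 5.3 (ii). ∎

### 6.2 Application to Optimal Reliability

Fix $\alpha\in(0,1)$. For $*\in\{\infty,Lip,sing\}$ and $\mathcal A\ge\max\{1,|\Gamma|\}$, define
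$$j^*(\mathcal A)=\lim_{d\to0}\ \inf\{\mathcal J_N(\Omega'):\ \Omega'\in\mathcal O^*_{\alpha,d},\ |\Gamma'|\le\mathcal A\}.$$
The limit exists by monotonicity, and $j^{sing}\le j^{Lip}\le j^\infty$.

**Theorem 6.3 (Lavrentiev Gap for LCF).** *Let $0<n'<1$, $c<b<0$ and $p_0=m/|b|>2$.*

*(i) For all data and every $\delta>0$, $j^{sing}(\mathcal A)=O(\mathcal A^{1-p_0+\delta})$ as $\mathcal A\to\infty$.*

*(ii) If $m\ge(1+n')|c|$ and the data are non-degenerate, then $j^{Lip}(\mathcal A)\ge c_1\mathcal A^{1-p_0/2}$ for some $c_1>0$. For every sufficiently large $\mathcal A$, and all $d$ small in terms of $\mathcal A$,*
$$\inf_{\Omega'\in\mathcal O^{sing}_{\alpha,d},\ |\Gamma'|\le\mathcal A}\mathcal J(\Omega')\ <\ \inf_{\Omega'\in\mathcal O^{Lip}_{\alpha,d},\ |\Gamma'|\le\mathcal A}\mathcal J(\Omega').$$

*(iii) If $m<(1+n')|c|$, then $j^\infty(\mathcal A)=o(\mathcal A^{1-p_0/2})$ for all data.*

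*Proof.* By Section 2.2, the estimates of Section 5 apply to the actual load on each shape, up to a fixed factor. Put $q=\max\{p_0,p_\infty\}$. By (3), $F(s)\le C(s^{p_0}+s^q)$.

(i) Theorem 5.3 (ii) gives $j^{sing}(\mathcal A)\le C\mathcal A^{1-p_0/p}$. Take $p$ close to $1$.

(ii) Here $p_\infty\ge2$. By Theorem 6.2, one of the sets $\{\sigma_v>1\}$ and $\{\sigma_v\le1\}$ contributes at least $c_0/4$ to $\int_{\Gamma'}\sigma_v^2\,dA$. In the first case, (3) bounds $\mathcal J_N$ below by a positive constant. In the second, Hölder's inequality gives
$$\int_{\{\sigma_v\le1\}}\sigma_v^{p_0}\,dA\ge(c_0/4)^{p_0/2}\mathcal A^{1-p_0/2}.$$
This proves the lower bound. Together with (i), it gives $j^{sing}(\mathcal A)<j^{Lip}(\mathcal A)$ for large $\mathcal A$. By (16), $\mathcal J_D(\Omega')\to\mathcal J_D(\Omega)$ uniformly on $\mathcal O^{sing}_{\alpha,d}$ as $d\to0$. The strict inequality for $\mathcal J$ follows.

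(iii) Choose $p$ with $\max\{1,p_\infty\}<p<2$. Use the smooth shapes $\Omega_n$ from the proof of Theorem 5.3 (ii), whose outer surfaces have area at most $\mathcal A$. By (15) and Hölder's inequality, $\Gamma_n\setminus U_n$ contributes at most $C\mathcal A^{1-p_0/p}$ to $\mathcal J_N$. Since $F(s)\le C(1+s^p)$, the contribution of $U_n$ tends to zero as $n\to\infty$, by (13) and (14). As $p<2$, the claim follows. ∎

For non-degenerate data, $\mathcal J_N(\Omega)>0$. Hence $\mathcal J$ is not lower semicontinuous at $\Omega$ in the $C^{0,\alpha}$ topology on the singular shapes. In case (iii) this failure already occurs along smooth shapes. The values $1.5\le m\le4$, reported as typical in [2], meet the threshold in (ii) whenever $(1+n')|c|\le1.5$.

**Example 6.4.** Let $\Omega=\{1<|x|<2\}$, $P=0$ and
$$w_0=(1+k_0|x|^{-3})\,x,\qquad k_0=2(3\lambda+2\mu)/\mu .$$
This field solves the homogeneous Lamé system. On $|x|=2$ it has zero traction and non-zero stress.

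Uniform heating, with $T_e\ne T_0$, $\rho\neq0$ and $f_0=0$, produces $u=\theta x-\theta w_0/(1+k_0)$. These data are therefore non-degenerate.

So are the data $T_e=T_0$, $f_0=-\operatorname{div}\mathbb Ce(\chi w_0)$, where $\chi$ vanishes near $|x|=1$ and equals $1$ near $|x|=2$. For these, $\mathcal J_D(\Omega)=0$. In case (ii), the optimal failure probability of singular shapes, divided by that of Lipschitz shapes, then tends to zero as first $d\to0$ and then $\mathcal A\to\infty$.

## 7 Summary and Outlook

A deformation that is arbitrarily small in $C^{0,\alpha}$, $\alpha<1$, can make the stress on the outer surface small for all loads of a given size. Smooth shapes do this in $L^p$, $1<p<2$, and the conservation law (17) prevents it at $p=2$. Singular shapes escape this law by concentrating the stress on a set that the surface integral does not see. In the setting of Theorem 6.3 (ii), no increase of the bound $K$ in [3], and no weakening of $C^{4,\alpha}$ to Lipschitz regularity, reaches the infimum over Hölder shapes. The singular set arises from ever sharper crack-like grooves, so the result marks a limit of the surface model and is not a design recommendation.

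Several questions remain open. For $m\ge(1+n')|c|$, our lower bound decays with the area, and we do not know whether Lipschitz textures of unbounded area can drive $\mathcal J_N$ to zero. We have not shown that the powers of $\mathcal A$ in Theorem 6.3 are optimal. The lower bound is proved only for constant ambient temperature and pressure, and for volume forces that vanish near the boundary. Finally, we do not know whether the infimum over singular shapes is attained.

## A Appendix

**Lemma A.1 (Korn's Inequality [7]).** *Let $D$ be a bounded Lipschitz domain and $1<s<\infty$. Every $v\in W^{1,s}_{loc}(D)^3$ with $e(v)\in L^s(D)$ satisfies $\|v-v_0\|_{W^{1,s}(D)}\le C\|e(v)\|_{L^s(D)}$ for some rigid motion $v_0$. The constant depends only on $s$ and on the diameter and Lipschitz character of $D$.*

**Lemma A.2 (Elliptic Regularity [1]).** *On a smooth shape, the solution of (1) satisfies $\|u\|_{H^2}\le C(\|f\|_{L^2}+\|\theta\|_{H^1})$. The $H^2$ regularity holds locally near $C^2$ boundary portions. For solutions of the homogeneous Lamé system, the stress and all its derivatives are locally bounded by the $L^2$ norm of the stress. This holds in the interior and up to smooth boundary portions with zero traction or zero displacement.*

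**Lemma A.3 (Meyers' Estimate).** *In the setting of Section 4.1 with $R\geq1$, there are $s\in(2,6]$ and $C$, depending only on $L,\lambda,\mu$, such that*
$$\|\sigma\|_{L^s(D_{1/2})}\le C\big(\|\sigma\|_{L^2(D_1)}+\|\theta\|_{L^6(D_1)}+\|f\|_{L^\infty}\big).$$

This is the usual consequence of Gehring's lemma [8, Chapter V]. Test the equation with $\chi^2(u-v_0)$, where $\chi$ is a cut-off and $v_0$ a rigid motion. Lemma A.1 with exponent $6/5$ and the embedding $W^{1,6/5}\subset L^2$ then give the required reverse Hölder inequality for $1_D|e(u)|$.

**Lemma A.4 (Traction Problem on Lipschitz Domains [6]).** *Let $D\subset\mathbb R^3$ be a bounded Lipschitz domain with connected boundary. Let $w\in H^1(D)^3$ solve the homogeneous Lamé system with traction in $L^2(\partial D)$. Then $w$ and $\nabla w$ have nontangential limits almost everywhere, and their nontangential maximal functions lie in $L^2(\partial D)$.*

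## References

[1] S. Agmon, A. Douglis, L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II, *Comm. Pure Appl. Math.* 17 (1964).

[2] L. Bittner, *On Shape Calculus with Elliptic PDE Constraints in Classical Function Spaces*, dissertation, Wuppertal, arXiv:2001.06297.

[3] L. Bittner, H. Gottschalk, Optimal reliability for components under thermomechanical cyclic loading, arXiv:1601.00419.

[4] M. Bolten, H. Gottschalk, S. Schmitz, Minimal failure probability for ceramic design via shape control, arXiv:1311.6779.

[5] C.-H. Chiu, H. Gao, Stress singularities along a cycloid rough surface, *Int. J. Solids Struct.* 30 (1993).

[6] B. Dahlberg, C. Kenig, G. Verchota, Boundary value problems for the systems of elastostatics in Lipschitz domains, *Duke Math. J.* 57 (1988).

[7] L. Diening, M. Růžička, K. Schumacher, A decomposition technique for John domains, *Ann. Acad. Sci. Fenn. Math.* 35 (2010).

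[8] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton, 1983.

[9] H. Gottschalk, S. Schmitz, Optimal reliability in design for fatigue life, arXiv:1210.4954.

[10] M. Hinz, A. Rozanova-Pierrat, A. Teplyaev, Boundary value problems on non-Lipschitz uniform domains: stability, compactness and the existence of optimal shapes, arXiv:2111.01280.

[11] C. Kenig, C. Prange, Improved regularity in bumpy Lipschitz domains, arXiv:1504.01638.

[12] J. K. Knowles, E. Sternberg, On a class of conservation laws in linearized and finite elastostatics, *Arch. Rational Mech. Anal.* 44 (1972).

[13] J. L. Lewis, A. Vogel, On pseudospheres, *Rev. Mat. Iberoamericana* 7 (1991).

[14] N. I. Muskhelishvili, *Some Basic Problems of the Mathematical Theory of Elasticity*, Noordhoff, 1953.

[15] T. Wolff, Counterexamples with harmonic gradients in $\mathbb R^3$, in *Essays on Fourier Analysis in Honor of Elias M. Stein*, Princeton, 1995.

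[16] J. Zhuge, Regularity theory of elliptic systems in $\varepsilon$-scale flat domains, arXiv:2004.05208.
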